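\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\loss}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Why Deep Jacobians Stay Low-Rank: A Kaplan--Yorke Law for Training from Gaussian Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jacobian of a deep random network has exponentially separated singular values. We prove that this produces a low-rank bias during training. The width $n$ is fixed, the depth $L$ is large, and the weights start independent and Gaussian, with no balancing, vanishing scale or regularization. Let $d$ be the integer part of the Kaplan--Yorke dimension of the initial Lyapunov spectrum. Along gradient flow, all but $d$ singular values of the Jacobian stay exponentially small in $L$. For leaky-ReLU networks this holds at all inputs simultaneously up to time $cL$. For masked linear networks it holds up to time $e^{cL}$, and for all but finitely many variances $d$ is exactly the largest rank available near the initialization. For masked networks with variance just below the critical one, we determine what is learned. The flow reaches the best rank-one fit and stays there for an exponentially long time, while the intermediate Jacobians remain separated and aligned. In particular, it recovers a rank-one matrix from $O(n)$ measurements with error exponentially small in $L$. At the LeCun and He variances, the first descent of a masked network involves only $O(\sqrt n)$ singular values.
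\end{abstract}

\section{Introduction}

Proofs of low-rank bias in deep networks usually need help from the initialization or from the objective. The layers are balanced, or the initial scale tends to zero, or a norm is minimized. \citet{haas} proposed that depth itself can do this work. They computed the Lyapunov exponents of a random gated product and showed that separated singular values force singular vectors to align. To draw conclusions about learning, they had to assume that both properties last through training. They left open a rigorous training-time statement, and also the passage from fixed gates to nonlinear networks.

The assumption is delicate. In a very deep network, training changes the Jacobian by exponentially large factors, so linearizing at the initialization is of no use. Individual Lyapunov exponents are also unstable: changing two layers' worth of weights can make the top two equal.

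Our starting point is that upper bounds on \emph{sums} of exponents are stable, and that gradient flow needs a long time to leave the region where they hold. This gives three results.
\begin{enumerate}
\item[(i)] At every initial variance, the rank of the trained Jacobian is bounded by the last index at which the partial sum of the Lyapunov exponents is nonnegative. For leaky-ReLU networks the bound covers all inputs, and the gates may change during training. For masked linear networks it lasts for a time exponential in the depth.
\item[(ii)] For masked networks just below the critical variance, we follow the flow from a random start to the best rank-one fit. Depth scaling, separation and alignment at rank one are conclusions of the theorem. Low-rank recovery follows, at an initial scale that does not tend to zero.
\item[(iii)] For masked networks at the standard variances, the rank is $O(\sqrt n)$ through the first descent of the loss.
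\end{enumerate}
To our knowledge, (ii) is the first recovery theorem for unregularized gradient flow from Gaussian weights in which the error vanishes with the depth at a fixed initial scale.

\section{Related Works}

\textbf{Jacobians at initialization.}
Lyapunov spectra of random products go back to \citet{fk} and \citet{newman}. For networks they are studied by \citet{haas} and \citet{kogler}. The latter recommend the variance at which the top exponent vanishes, which we call critical. \citet{daneshmand} prove rank collapse at initialization. \citet{haninnica} use a sign symmetry to replace the gates at one fixed input by independent ones, and \citet{nguyen} and \citet{geuchen} bound Lipschitz constants by counting activation patterns. We combine the sign symmetry with the counting argument of \citet{wendel} and \citet{cover}, which treats all inputs at a cost polynomial in the depth.

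\textbf{Volume contraction.}
The dimension formula of \citet{ky} comes from the study of attractors. Upper semicontinuity of partial sums of exponents, and the mixing of exponents by exchanging directions, are established ideas for linear cocycles \citep{bv}. Our static arguments adapt them to networks.

\textbf{Implicit bias in factorized models.}
Mode-wise dynamics are known for aligned or balanced layers \citep{saxe,arora}. Greedy learning and low-rank recovery have been analyzed at small initialization \citep{lmz,lll,jacot21,stoger}. \citet{shin} prove a bias that grows with depth for a deterministic family of initializations. \citet{ji} obtain alignment as the weights diverge, and \citet{jacot23} studies the rank of minimum-norm networks at large depth. We work with the square loss and with Gaussian weights of fixed variance.

\textbf{Optimization at large depth.}
Deep narrow linear networks can need exponential time to start learning \citep{shamir,hxp}. We describe the Jacobian after this wait. \citet{elhishi} find the sharp \L{}ojasiewicz exponent near global minimizers, in a neighborhood that shrinks with $L$. Like them, we separate the gradients of the two outer layers from the combined gradient of all layers. Our inequality covers every critical value, with constants independent of $L$. Our treatment of strict saddles uses the thin-region idea of \citet{jin}, with the random initialization in place of injected noise.

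\section{Overview and Notations}

The weights are $\theta=(W_1,\dots,W_L)$ with $W_\ell\in\RR^{n\times n}$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Singular values are $s_1\ge\dots\ge s_n$, with $s_{n+1}=0$, and $u_1,v_1$ are top left and right singular vectors. The quantity $\|\wedge^kM\|=s_1(M)\cdots s_k(M)$ is submultiplicative.

Only $L$ tends to infinity. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. Positive constants $c,C$ do not depend on $L$ and may change from line to line.

\textbf{Setup.} Section~\ref{sec:models} defines the two architectures and their Lyapunov exponents.

\textbf{The rank ceiling.} Section~\ref{sec:ceiling} states the stability of volume growth (Theorem~\ref{th:volume}) and the Kaplan--Yorke law (Theorem~\ref{th:ky}).

\textbf{What is learned.} Section~\ref{sec:rankone} describes training near the critical variance (Theorem~\ref{th:rankone}). Section~\ref{sec:applications} treats regression, matrix sensing and the standard variances.

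The appendices contain the proofs, in the same order.

\section{Gated Products and Their Training Dynamics}\label{sec:models}

The initial weights $\theta_0$ have independent $\mathcal N(0,\sigma^2)$ entries. We put
\[
\cB(\rho)=\{\theta:\ |\theta-\theta_0|\le\rho\sqrt L\}.
\]
In this ball every layer may move by $\rho$, and a few layers may move much further.

\begin{definition}[Masked linear network]
Fix $0<p\le1$ and $1\le r\le n$, with $r=n$ if $p=1$. Following \citet{haas}, a gate is a diagonal matrix with independent Bernoulli$(p)$ entries, conditioned to have rank at least $r$. The gates $D_1,\dots,D_{L-1}$ are drawn independently of each other and of $\theta_0$, and then frozen. With $D_L=I$, set
\[
M_{a:b}=D_bW_b\cdots D_aW_a,\qquad J=M_{1:L}.
\]
The objective is $E(\theta)=\loss(J)=\frac12|\cA(J)-y|^2$, where $\cA$ is linear. The loss is \emph{$k$-coercive} if $\cA(X)\ne0$ for every nonzero $X$ of rank at most $k$.
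\end{definition}

For a $k$-coercive loss, bounds on $\loss(J)$ and on $s_{k+1}(J)$ give a bound on $\|J\|$.

\begin{definition}[Leaky-ReLU network]
Fix $0<\alpha<1$, let $\phi(z)=\max(z,\alpha z)$, and put
\[
f_\theta(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),\qquad E(\theta)=\tfrac12\sum_i|f_\theta(x_i)-y_i|^2
\]
for a finite data set. Here $M_{a:b}$ denotes the Jacobian of the subnetwork made of layers $a,\dots,b$, at any point where it is differentiable, and $J=M_{1:L}$. Bounds on these matrices are asserted for all such points at once. We set $r=n$.
\end{definition}

Training is the gradient flow $\dot\theta=-\nabla E(\theta)$ started at $\theta_0$. For leaky-ReLU networks we allow any absolutely continuous solution of the Clarke inclusion $\dot\theta\in-\partial E(\theta)$.

\begin{definition}[Lyapunov exponents]\label{def:lyap}
A \emph{reference gate} $D$ is a gate as above in the masked case. In the leaky-ReLU case it is diagonal, with independent entries uniform on $\{\alpha,1\}$. For an independent Gaussian layer $W$ and $k\le r$, set
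\[
\xi_k=\log|DWe_1\wedge\dots\wedge DWe_k|,\qquad\Gamma_k=\EE\,\xi_k,\qquad\gamma_k=\Gamma_k-\Gamma_{k-1},
\]
with $\Gamma_0=0$.
\end{definition}

In the masked case, with $N=\operatorname{rank}D$ and $\psi$ the digamma function, \citet{haas} give
\begin{equation}\label{eq:gamma}
\gamma_k=\tfrac12\log(2\sigma^2)+\tfrac12\,\EE\,\psi\Big(\frac{N-k+1}2\Big).
\end{equation}

\section{A rank ceiling that survives training}\label{sec:ceiling}

\subsection{Terminology and statement}

\begin{definition}
The \emph{Kaplan--Yorke rank} of the initialization is
\[
d=\max\{0\le k\le r:\ \Gamma_k\ge0\}.
\]
\end{definition}

The first result is uniform over a ball of weights, so it applies to any optimizer that stays in that ball.

\begin{theorem}[Stability of volume growth]\label{th:volume}
Consider either architecture and any $\sigma>0$. For every $\eps>0$ there is $\rho>0$ such that w.h.p., for all $\theta\in\cB(\rho)$, all $k\le r$ and all $a\le b$,
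\[
\log\|\wedge^kM_{a:b}\|\le(b-a+1)\,\Gamma_k+\eps L.
\]
\end{theorem}

\begin{theorem}[Kaplan--Yorke law]\label{th:ky}
Fix the architecture, the data and any $\sigma>0$. There are $c,\rho>0$ such that the following hold w.h.p.
\begin{enumerate}
\item[(i)] Every $\theta\in\cB(\rho)$ satisfies $s_{d+1}(J)\le e^{-cL}$.
\item[(ii)] For a leaky-ReLU network, gradient flow stays in $\cB(\rho)$ for $0\le t\le cL$.
\item[(iii)] For a masked network with a $d$-coercive loss, gradient flow stays in $\cB(\rho)$ for $0\le t\le e^{cL}$.
\end{enumerate}
Conversely, consider a masked network with $\Gamma_d>0$ and a fixed matrix $M$ of rank at most $d$. Then w.h.p.\ some $\theta$ with $|\theta-\theta_0|\le\log L$ has $J=M$.
\end{theorem}

The proofs are in Appendices~\ref{app:volume}--\ref{app:ky}. Part (iii) rests on a bound for the length of the orbit, valid as long as the orbit is in the ball:
\[
\int_0^t|\dot\theta|\le o(\sqrt L)+\frac{C\log(2+t)}{\sqrt L}.
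\]
It requires no nondegeneracy of the saddles, and it allows an exponentially large initial loss.

\begin{remark}[The variance sets the ceiling]
Take $p=1$ and $\sigma^2=1/(n-\tau)$, with $\tau>1$ fixed and $2\tau$ not an integer. By \eqref{eq:gamma}, $\gamma_k=(\tau-k)/(2n)+O(n^{-2})$. For large $n$ there are $\lfloor\tau\rfloor$ positive exponents, and $d=\lfloor2\tau\rfloor-1$. The ceiling does not grow with the width.
\end{remark}

\begin{remark}[An exact rank constraint]
Take a masked network with $\Gamma_d>0$ and a $d$-coercive loss. By the converse, the minimum of $E(\theta)+L^{-1/2}|\theta-\theta_0|^2$ is at most $\min_{\operatorname{rank}J\le d}\loss(J)+o(1)$. The minimizers therefore lie in $\cB(\rho)$. By (i), their Jacobians approach the set of best fits of rank at most $d$.
\end{remark}

\section{Separation, alignment and rank-one learning}\label{sec:rankone}

Consider a masked network with $r\ge2$. Let $\sigma_c$ be the scale at which $\gamma_1=0$. This is the only scale at which signals neither explode nor vanish exponentially. For $p=1$ we have $\sigma_c^2\approx1/(n-1)$.

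The gap $\Delta=\gamma_1-\gamma_2$ is positive and independent of $\sigma$, by \eqref{eq:gamma}. At $\sigma_c$ the Kaplan--Yorke rank is one. We now identify the rank-one matrix that training selects.

\begin{definition}
Let $\cM$ be the manifold of rank-one matrices. The loss is \emph{benign at rank one} if it is $1$-coercive, $\cA^*y\ne0$, and $\loss|_{\cM}$ has exactly one critical point $J_\star$ with positive semidefinite Hessian, this Hessian being positive definite.
\end{definition}

The matrix $J_\star$ is then the unique best rank-one fit. It need not minimize $\loss$ over all matrices.

\begin{theorem}[Training near the critical scale]\label{th:rankone}
Let the loss be benign at rank one and let $0<\eps<\Delta/2$. There is $\sigma_-<\sigma_c$ such that, for every $\sigma\in(\sigma_-,\sigma_c)$, gradient flow satisfies the following w.h.p., for all times
\[
e^{\eps L}\le t\le e^{(\Delta-\eps)L}.
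\]
\begin{enumerate}
\item[(i)] \emph{(Implicit bias)} $\|J(t)-J_\star\|\le e^{-(\Delta-\eps)L/2}$.
\item[(ii)] \emph{(Depth scaling and separation)} For all $a\le b$,
\[
|\log s_1(M_{a:b})|\le\eps L,\qquad s_2(M_{a:b})\le e^{-\Delta(b-a+1)+\eps L}.
\]
\item[(iii)] \emph{(Alignment)} For all $1\le\ell<L$,
\begin{align*}
\sin\angle\big(v_1(J),v_1(M_{1:\ell})\big)&\le e^{-\Delta\ell+\eps L},\\
\sin\angle\big(u_1(J),u_1(M_{\ell+1:L})\big)&\le e^{-\Delta(L-\ell)+\eps L}.
\end{align*}
\end{enumerate}
\end{theorem}

The Lyapunov gap at initialization thus controls both the accuracy of the rank-one solution and a lower bound on its lifetime. Parts (ii) and (iii) already hold from the first macroscopic drop of the loss.

The proof is in Appendices~\ref{app:escape} and~\ref{app:rankone}. The flow starts with an exponentially small Jacobian, and it must avoid the degenerate saddles with $J=0$. Since $J$ is affine in each weight, the flow almost preserves volume in this region. The law of the weights then stays dominated by the initial Gaussian law, which rules out a small gradient over a long time.

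\section{Applications}\label{sec:applications}

The proofs for this section are in Appendix~\ref{app:applications}.

\begin{corollary}[Regression and matrix sensing]\label{cor:examples}
Theorem~\ref{th:rankone} applies in the following cases.
\begin{enumerate}
\item[(i)] $\loss(J)=\frac12\|JX-Y\|_F^2$, where $\Sigma=XX^\top$ is invertible and $YX^\top\Sigma^{-1/2}$ has a simple top singular value. Here $J_\star$ is the rank-one reduced-rank regression estimator.
\item[(ii)] $y=\cA(M)$ with $M$ of rank one, and $\big||\cA(X)|^2-\|X\|_F^2\big|\le\frac14\|X\|_F^2$ whenever $\operatorname{rank}X\le4$. Here $J_\star=M$.
\end{enumerate}
\end{corollary}

The isometry condition in (ii) holds for $Cn$ normalized Gaussian measurements, with probability at least $1-Ce^{-cn}$ \citep{cp}. With $p=1$ the network can represent every $n\times n$ matrix, so the recovery is due to the dynamics.

The standard variance is $\sigma^2=1/(np)$. It is LeCun's choice for $p=1$ and He's for $p=\frac12$. There $d=0$, and nothing is learned for an exponentially long time. The next result goes past this wait. Define
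\begin{equation}\label{eq:T}
T=\inf\{t:\ \loss(J(t))\le\loss(0)-\eta_0\},
\end{equation}
where $\eta_0>0$ depends only on the loss and is specified in Appendix~\ref{app:escape}.

\begin{theorem}[Standard initialization]\label{th:he}
There is an absolute constant $C_0$ with the following property. Consider a masked network with $\sigma^2=1/(np)$ and $\PP(\mathrm{Bin}(n,p)\ge r)\ge e^{-1/n}$. Let $k=\lceil C_0\sqrt n/p\rceil\le n$, and let the loss be $k$-coercive with $\cA^*y\ne0$. Then $\gamma_1<0$ and $L^{-1}\log T\to|\gamma_1|$ in probability. Moreover, for some $c>0$, w.h.p.
\[
s_k(J(t))\le e^{-kL/(10n)}\qquad\text{for all }0\le t\le T+e^{cL}.
\]
\end{theorem}

The condition on $r$ holds if $p=1$, and also if $r\le np/2$ and $n$ is large.

\section{Discussion and Conclusion}

The mechanism proposed by \citet{haas} does give a low-rank bias during training. What survives in general is the contraction of volumes, and the rank it permits is the Kaplan--Yorke rank. Near the critical variance this is enough to force separation and alignment, and to determine the learned matrix.

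Several questions remain. Our results are asymptotic in depth at fixed width, and the required depth may be very large. The interval in Theorem~\ref{th:rankone} is not explicit, and we do not show that it contains the standard variance. For $d\ge2$ we do not know which rank below the ceiling gradient flow selects. For leaky-ReLU networks we prove only the upper bound. Plain ReLU networks of fixed width vanish identically at large depth, so they call for a joint limit in width and depth.

\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(2019)]{arora} S.~Arora, N.~Cohen, W.~Hu, Y.~Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
\bibitem[Baldi and Hornik(1989)]{bh} P.~Baldi, K.~Hornik. Neural networks and principal component analysis. \emph{Neural Networks} 2, 1989.
\bibitem[Bochi and Viana(2005)]{bv} J.~Bochi, M.~Viana. The Lyapunov exponents of generic volume-preserving and symplectic maps. \emph{Ann.\ of Math.} 161, 2005.
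\bibitem[Bochnak et~al.(1998)]{bcr} J.~Bochnak, M.~Coste, M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Bunse-Gerstner et~al.(1991)]{asvd} A.~Bunse-Gerstner, R.~Byers, V.~Mehrmann, N.~Nichols. Numerical computation of an analytic singular value decomposition of a matrix valued function. \emph{Numer.\ Math.} 60, 1991.
\bibitem[Cand\`es and Plan(2011)]{cp} E.~Cand\`es, Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans.\ Inf.\ Theory} 57, 2011.
\bibitem[Cover(1965)]{cover} T.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans.\ Electron.\ Comput.} 14, 1965.
\bibitem[Daneshmand et~al.(2020)]{daneshmand} H.~Daneshmand, J.~Kohler, F.~Bach, T.~Hofmann, A.~Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. arXiv:2003.01652.
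\bibitem[Davis et~al.(2020)]{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade, J.~Lee. Stochastic subgradient method converges on tame functions. \emph{Found.\ Comput.\ Math.} 20, 2020.
\bibitem[Du et~al.(2018)]{dhl} S.~Du, W.~Hu, J.~Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
\bibitem[Elhishi et~al.(2026)]{elhishi} A.~Elhishi, C.~Roux, A.~d'Aspremont. Sharp worst-case Kurdyka--\L{}ojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.
\bibitem[Furstenberg and Kesten(1960)]{fk} H.~Furstenberg, H.~Kesten. Products of random matrices. \emph{Ann.\ Math.\ Statist.} 31, 1960.
\bibitem[Ge et~al.(2017)]{gjz} R.~Ge, C.~Jin, Y.~Zheng. No spurious local minima in nonconvex low rank problems. ICML, 2017.
\bibitem[Geuchen et~al.(2023)]{geuchen} P.~Geuchen, D.~St\"oger, T.~Telaar, F.~Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356.
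\bibitem[Haas et~al.(2026)]{haas} N.~Haas, F.~Gatine, A.~Cosse, Z.~Bouraoui. Why deep Jacobian spectra separate: depth-induced scaling and singular-vector alignment. arXiv:2602.12384.
\bibitem[Hanin and Nica(2020)]{haninnica} B.~Hanin, M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm.\ Math.\ Phys.} 376, 2020.
\bibitem[Hu et~al.(2020)]{hxp} W.~Hu, L.~Xiao, J.~Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.
\bibitem[Jacot(2023)]{jacot23} A.~Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.
\bibitem[Jacot et~al.(2021)]{jacot21} A.~Jacot, F.~Ged, B.~\c{S}im\c{s}ek, C.~Hongler, F.~Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
\bibitem[Ji and Telgarsky(2019)]{ji} Z.~Ji, M.~Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.
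\bibitem[Jin et~al.(2017)]{jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~Kakade, M.~Jordan. How to escape saddle points efficiently. ICML, 2017.
\bibitem[Kaplan and Yorke(1979)]{ky} J.~Kaplan, J.~Yorke. Chaotic behavior of multidimensional difference equations. \emph{Lecture Notes in Math.} 730, 1979.
\bibitem[Kogler et~al.(2026)]{kogler} C.~Kogler, T.~Schwarz, S.~Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949.
\bibitem[Li et~al.(2018)]{lmz} Y.~Li, T.~Ma, H.~Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
\bibitem[Li et~al.(2021)]{lll} Z.~Li, Y.~Luo, K.~Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
\bibitem[\L{}ojasiewicz(1963)]{loj} S.~\L{}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'equations aux d\'eriv\'ees partielles}, CNRS, 1963.
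\bibitem[Newman(1986)]{newman} C.~Newman. The distribution of Lyapunov exponents: exact results for random matrices. \emph{Comm.\ Math.\ Phys.} 103, 1986.
\bibitem[Nguyen et~al.(2021)]{nguyen} Q.~Nguyen, M.~Mondelli, G.~Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
\bibitem[Shamir(2019)]{shamir} O.~Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
\bibitem[Shin and Yun(2026)]{shin} B.~Shin, C.~Yun. Implicit bias and loss of plasticity in matrix completion: depth promotes low-rankness. arXiv:2603.04703.
\bibitem[Saxe et~al.(2014)]{saxe} A.~Saxe, J.~McClelland, S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
\bibitem[St\"oger and Soltanolkotabi(2021)]{stoger} D.~St\"oger, M.~Soltanolkotabi. Small random initialization is akin to spectral learning. arXiv:2106.15013.
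\bibitem[Wendel(1962)]{wendel} J.~Wendel. A problem in geometric probability. \emph{Math.\ Scand.} 11, 1962.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:volume}}\label{app:volume}

Fix $k\le r$. Let $P=D_mW_m\cdots D_1W_1$ be a product of independent Gaussian layers and independent reference gates.

\subsection{Independent gates}

\begin{lemma}\label{lem:iid}
For $0<q\le1$ we have $\EE\|\wedge^kP\|^q\le2^n(\EE e^{q\xi_k})^m$, and $q^{-1}\log\EE e^{q\xi_k}\to\Gamma_k$ as $q\to0$. If $D_0$ is a further independent gate, then $m^{-1}\log s_k(PD_0)\to\gamma_k$ in probability as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $e_I$ range over the standard basis of $\bigwedge^k\RR^n$. By orthogonal invariance of each layer, $\log|(\wedge^kP)e_I|$ is a sum of $m$ independent copies of $\xi_k$. This variable is integrable and has all positive exponential moments. The first two claims follow, since $\|\wedge^kP\|\le\sum_I|(\wedge^kP)e_I|$.

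The same sum bounds $\|\wedge^k(PD_0)\|$ from above. Any $I$ in the support of $D_0$ gives a lower bound by a constant times $|(\wedge^kP)e_I|$. The law of large numbers yields $m^{-1}\log\|\wedge^k(PD_0)\|\to\Gamma_k$. Subtract the same limit for $k-1$.
\end{proof}

\subsection{All inputs at once}

Consider a block $w=(w_1,\dots,w_m)$ of a leaky-ReLU network. A sign array $s\in\{\pm1\}^{m\times n}$ defines gates $D^s_\ell$, with entry $1$ for $+1$ and entry $\alpha$ for $-1$. Put
\[
P_s(w)=D^s_mw_m\cdots D^s_1w_1,\qquad z^s_\ell(x)=w_\ell D^s_{\ell-1}\cdots D^s_1w_1x.
\]
Call $s$ \emph{admissible} for $w$ if some unit vector $x$ satisfies $s_{\ell j}z^s_{\ell j}(x)\ge0$ for all $\ell,j$. For fixed $s$ this is a closed condition on $w$.

\begin{lemma}\label{lem:signs}
Let $\Psi\ge0$ be a measurable function of the singular values of a matrix. For Gaussian $w$,
\[
\EE\sum_{s\ \mathrm{admissible}}\Psi(P_s(w))\le2(nm)^n\,\EE\,\Psi(P).
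\]
\end{lemma}

\begin{proof}
Fix $s$. Almost surely, any $n$ of the $nm$ linear forms $z^s_{\ell j}$ are linearly independent. Indeed, each form has a density conditionally on the earlier ones, because the earlier layers are invertible.

At a nonzero $x$, at most $n-1$ of the forms vanish, and these are independent. A sign array realized with weak inequalities is therefore also realized with strict ones. The number of such arrays is $2\sum_{i<n}\binom{nm-1}{i}\le2(nm)^n$ \citep{cover}.

For diagonal sign matrices $S_1,\dots,S_m$ and $S_0=I$, put $w^S_\ell=S_\ell w_\ell S_{\ell-1}$. Then $w^S$ has the law of $w$, and $P_s(w^S)=S_mP_s(w)$ has the same singular values as $P_s(w)$. The forms $z^s_\ell$ become $S_\ell z^s_\ell$. Hence $s$ is admissible for $w^S$ for at most $2(nm)^n$ of the $2^{nm}$ choices of $S$. Averaging over $S$ gives
\[
\EE\big[\mathbf 1_{s\ \mathrm{admissible}}\,\Psi(P_s)\big]\le2(nm)^n\,2^{-nm}\,\EE\,\Psi(P_s).
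\]
Sum over $s$.
\end{proof}

\subsection{Perturbing the weights}

Let $\Phi(w)$ be the maximum of $\log\|\wedge^kP_s(w)\|$ over admissible $s$. In the masked case, let $\Phi(w)=\log\|\wedge^k(D_mw_m\cdots D_1w_1)\|$, with the gates of the block. In both cases $\Phi$ is upper semicontinuous and $\Phi(w)\le k\sum_\ell\|w_\ell\|$. Jensen's inequality and the two lemmas give
\[
\EE\,\Phi\le q^{-1}\log\big(2^{n+1}(nm)^n\big)+mq^{-1}\log\EE e^{q\xi_k}.
\]
Choose $q$ small and then $m$ large, so that $\EE\,\Phi<m(\Gamma_k+\eps/2)$. The functions
\[
\Phi^\delta(w)=\max\Big\{-\delta^{-1},\ \sup_{|w'-w|\le\delta}\Phi(w')\Big\}
\]
are square integrable and decrease to $\Phi$ as $\delta\downarrow0$. By monotone convergence we can fix $\delta$ with $\EE\,\Phi^\delta\le m(\Gamma_k+\eps/2)$.

Cut layers $1,\dots,L-1$ into consecutive blocks of length $m$, with a remainder. Let $X_j$ be the value of $\Phi^\delta$ on the $j$th block of $\theta_0$. These variables are i.i.d. By the law of large numbers, w.h.p.
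\[
\max_i\Big|\sum_{j\le i}(X_j-\EE X_j)\Big|=o(L),\qquad\sum_jX_j^2\le CL,\qquad|\theta_0|^2\le CL.
\]
Let $\theta\in\cB(\rho)$ with $\rho\le1$. Call a block \emph{moved} if it is further than $\delta$ from its initial value. At most $\rho^2L/\delta^2$ blocks are moved.

In the leaky-ReLU case, $M_{a:b}$ is the linear part of the subnetwork on an open cone where each preactivation is either identically zero or nowhere zero. If $M_{a:b}\ne0$, no activation vector vanishes on this cone. Its sign pattern is then admissible on every block.

In both cases, submultiplicativity gives
\[
\log\|\wedge^kM_{a:b}\|\le\sum_{\text{unmoved blocks in }[a,b]}X_j+k\sum_{\text{other layers in }[a,b]}\|W_\ell\|.
\]
The second sum has at most $2m+m\rho^2L/\delta^2$ terms. By Cauchy--Schwarz, this sum and the sum of $|X_j|$ over moved blocks are at most $C\rho L+o(L)$, with $C$ independent of $\rho$. The right side is thus at most
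\[
(b-a+1)\Gamma_k+\eps L/2+C\rho L+o(L).
\]
Taking $\rho$ small proves the theorem. \qed

\section{The length of a gradient orbit}\label{app:length}

\subsection{Large initial loss}

In both architectures $E=\frac12|F(\theta)-y|^2$, where $F$ is positively homogeneous of degree one in each layer. For almost every $t$,
\begin{equation}\label{eq:identities}
\dot E=-|\dot\theta|^2,\qquad\frac d{dt}\|W_\ell\|_F^2=-2\langle F-y,F\rangle\quad\text{for every }\ell.
\end{equation}
The first identity holds along the Clarke flow of any locally Lipschitz semialgebraic function \citep{davis}. The second is Euler's identity, as used by \citet{dhl}. It holds at points of differentiability and passes to limits and convex combinations of gradients.

\begin{lemma}\label{lem:collapse}
Let $E_1=2|y|^2+1$, and let $t_0$ be the first time with $E\le E_1$. W.h.p.\ the orbit has length $o(\sqrt L)$ on $[0,t_0]$.
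\end{lemma}

\begin{proof}
Assume $t_0>0$. Before $t_0$ we have $|F-y|\ge2|y|$, so $\langle F-y,F\rangle\ge E$. By \eqref{eq:identities},
\[
2\int_0^{t_0}E\,dt\le\min_\ell\|W_\ell(0)\|_F^2,
\]
and the right side tends to zero in probability. Also $\log E(\theta_0)\le CL$ w.h.p. Hence
\[
\Big(\int_0^{t_0}|\dot\theta|\Big)^2\le\int_0^{t_0}E\cdot\int_0^{t_0}\frac{|\dot\theta|^2}{E}=o(1)\cdot\log\frac{E(\theta_0)}{E_1}=o(L).\qedhere
\]
\end{proof}

\subsection{A \L{}ojasiewicz inequality that does not involve the depth}

From now on the network is masked. For a matrix $J$, put
\[
R=-\nabla\loss(J),\qquad g(J)=\|J^\top R\|+\|RJ^\top\|,\qquad\nu(J)=\sum_i|\lambda_i|,
\]
where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $J^\top R$ in order of decreasing modulus.

We use three facts from semialgebraic geometry \citep{bcr}. A smooth semialgebraic function on a semialgebraic manifold has finitely many critical values. A positive semialgebraic function of $s$ is asymptotic to some $Cs^b$ as $s\downarrow0$. A point in the closure of a semialgebraic set is the endpoint of a real analytic arc that otherwise lies in the set.

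The manifold of matrices of a given rank has tangent space $\{XJ+JY\}$ at $J$. So $g(J)=0$ exactly when $J$ is a critical point of $\loss$ on that manifold. It follows that
\[
\cV=\{\loss(J):\ g(J)=0\}
\]
is finite. It contains $\loss(0)$. Put $h(J)=\operatorname{dist}(\loss(J),\cV)$.

\begin{lemma}\label{lem:loj}
For every $K$ there are $c>0$ and $\kappa\in(0,1)$ such that each $J$ with $\|J\|\le K$ satisfies
\[
\nu(J)\ge h(J)/2\qquad\text{or}\qquad g(J)\ge c\,h(J)^{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal X=\{\|J\|\le K,\ \nu<h/2\}$, which we may assume nonempty. For small $s>0$, the function $\inf\{g(J):J\in\mathcal X,\ h(J)\ge s\}$ is finite and semialgebraic, and it is positive by compactness. It is therefore asymptotic to $Cs^b$. If $b<1$, the lemma follows.

Suppose $b\ge1$. For some $C$, the set $\mathcal X\cap\{g\le Ch\}$ then accumulates at a point where $g=0$. Take an analytic arc $J(s)$ that starts at this point and lies in the set for $s>0$. Put $Q(s)=\loss(J(0))-\loss(J(s))$. For small $s>0$ we have $|Q|=h>0$. So $Q$ vanishes at $0$ to a finite order $\mu\ge1$, and $g=O(|Q|)$.

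An analytic matrix curve can be written $J=USV^\top$, with $U,V$ analytic and orthogonal and $S$ analytic and diagonal. The entries $S_i$ may be signed and unordered \citep{asvd}. Let $m_i\in\{0,1,\dots,\infty\}$ be the order of vanishing of $S_i$ at $0$, and let $\tilde R=U^\top RV$. Then
\[
S\tilde R=V^\top J^\top RV=O(|Q|),\qquad\tilde RS=U^\top RJ^\top U=O(|Q|).
\]
By analyticity the limit $Z=\lim_{s\to0}S\tilde R/Q$ exists. Since the arc lies in $\mathcal X$, the moduli of the eigenvalues of $Z$ sum to at most $\frac12$.

If $m_i>m_j$, then $(S\tilde R)_{ij}=(S_i/S_j)(\tilde RS)_{ij}=o(|Q|)$. So $Z$ is block triangular, with one diagonal block $Z^{(m)}$ for each order $m$. The rows with $m_i>\mu$ vanish, because $\tilde R$ is bounded.

Differentiating the decomposition of $J$ gives
\[
Q'=\langle R,J'\rangle=\sum_iS_i'\tilde R_{ii}+O(g).
\]
Multiply by $s/Q$ and let $s\to0$. Since $sS_i'=(m_i+O(s))S_i$ for finite $m_i$, we obtain
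\[
\mu=\sum_{m\le\mu}m\,\tr Z^{(m)}\le\mu\sum_m|\tr Z^{(m)}|\le\frac\mu2,
\]
a contradiction.
\end{proof}

\subsection{Speed and length}

Put $A_\ell=M_{\ell+1:L}D_\ell$ and $B_\ell=M_{1:\ell-1}$, with empty products equal to $I$. Then $J=A_\ell W_\ell B_\ell$ and $\dot W_\ell=A_\ell^\top RB_\ell^\top$.

We work on the event $\|W_1(0)\|_F,\|W_L(0)\|_F\le\frac12\log L$, which holds w.h.p. By \eqref{eq:identities}, all squared layer norms change by the same amount. At any time with $|\theta|\le K\sqrt L$ we therefore have $\|W_1\|_F,\|W_L\|_F\le\log L$, for large $L$. Since $W_1^\top\dot W_1=J^\top R$ and $\dot W_LW_L^\top=RJ^\top$,
\begin{equation}\label{eq:outer}
|\dot\theta|\ge\frac{g(J)}{2\log L}.
\end{equation}
Each matrix $W_\ell^\top\dot W_\ell$ is a cyclic rearrangement of the product $J^\top R$ and has the same eigenvalues. Schur's inequality gives $(\sum_i|\lambda_i|^2)^{1/2}\le\|W_\ell\|\,\|\dot W_\ell\|_F$. Summing over $\ell$ and using Cauchy--Schwarz,
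\begin{equation}\label{eq:bulk}
|\dot\theta|\ge\frac{\sqrt L}{\omega}\Big(\sum_i|\lambda_i|^2\Big)^{1/2},\qquad\omega^2=\frac1L\sum_\ell\|W_\ell\|^2.
\end{equation}

\begin{lemma}\label{lem:length}
Consider a time interval of duration $t$ on which $\|J\|\le K$ and $|\theta|\le K\sqrt L$. The following hold, with $C$ depending only on $K$, $n$ and the loss.
\begin{enumerate}
\item[(a)] The part of the orbit with $\eta\le h\le\eta'$ has length at most $C\log L+CL^{-1/2}\log(\eta'/\eta)$ and duration at most $C\eta^{-1}\log^2L$.
\item[(b)] The part with $h\le\eta$ has length at most $C\sqrt{\eta t}$.
\item[(c)] The total length is at most $C\log L+CL^{-1/2}\log(2+t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:loj}, \eqref{eq:outer} and \eqref{eq:bulk} give
\[
\frac1{|\dot\theta|}\le\frac C{\sqrt L\,h}+\frac{C\log L}{h^{1-\kappa}}\le\frac{C'\log L}h.
\]
The loss is monotone, and each value of $h$ corresponds to at most $2|\cV|$ values of the loss. The length is $\int|d\loss|/|\dot\theta|$ and the duration is $\int|d\loss|/|\dot\theta|^2$. Integrating gives (a).

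On $\{h\le\eta\}$ the loss decreases by at most $2|\cV|\eta$ in total, so (b) follows from Cauchy--Schwarz. For (c), combine (a) and (b) with $\eta=1/(2+t)$.
\end{proof}

\section{Proof of Theorem~\ref{th:ky}}\label{app:ky}

\emph{Part (i).} If $d<r$, then $\Gamma_{d+1}<0$. Apply Theorem~\ref{th:volume} and the inequality $s_{d+1}(J)^{d+1}\le\|\wedge^{d+1}J\|$. If $d=r<n$, then w.h.p.\ some gate has rank $r$, so $s_{d+1}(J)=0$. If $d=n$, there is nothing to prove.

\emph{Part (ii).} By Lemma~\ref{lem:collapse}, \eqref{eq:identities} and Cauchy--Schwarz, the length up to time $t$ is at most $o(\sqrt L)+\sqrt{E_1t}$. This is less than $\rho\sqrt L$ for $t\le cL$ with $c$ small.

\emph{Part (iii).} After $t_0$, and as long as the orbit is in $\cB(\rho)$, part (i) and coercivity bound $\|J\|$. By Lemmas~\ref{lem:collapse} and~\ref{lem:length}(c), the length up to time $e^{cL}$, or up to an earlier exit, is at most $o(\sqrt L)+Cc\sqrt L$. For small $c$ there is no exit.

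\emph{The converse.} Choose layers $1=\ell_0<\dots<\ell_d=L$ with gaps $L/d+O(1)$. Let $P_j=M_{\ell_{j-1}+1:\ell_j-1}D_{\ell_{j-1}}$, evaluated at $\theta_0$, so that
\[
J=W_{\ell_d}P_dW_{\ell_{d-1}}\cdots P_1W_{\ell_0}.
\]
Write $P_jV_j=U_jS_j$ for the top $d$ singular triples of $P_j$. Let $\Pi$ be the cyclic shift on $\RR^d$, and put $G=S_d\Pi S_{d-1}\cdots\Pi S_1$.

The matrix $G$ has one nonzero entry in each row and column. Each such entry is a product of one singular value from every segment, with every index $1,\dots,d$ used once. By Lemma~\ref{lem:iid} it equals $e^{(\Gamma_d/d+o(1))L}$. So $\|G^{-1}\|\le1$ w.h.p.

Write $M=XY^\top$ with $X,Y\in\RR^{n\times d}$, and replace $d+1$ layers:
\[
W_1=V_1Y^\top,\qquad W_{\ell_j}=V_{j+1}\Pi U_j^\top\quad(0<j<d),\qquad W_L=XG^{-1}U_d^\top.
\]
Then $J=M$. The new layers are bounded and the old ones are bounded in probability, so $|\theta-\theta_0|\le\log L$ w.h.p. \qed

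\section{Leaving the zero Jacobian}\label{app:escape}

Assume $R_0=\cA^*y\ne0$, so that $\min\loss<\loss(0)$. In \eqref{eq:T} we take $\eta_0$ to be half the distance from $\loss(0)$ to the rest of $\cV$. Put $Q=\loss(0)-\loss(J)$. This quantity increases along the flow, and $h=|Q|$ whenever $|Q|\le\eta_0$.

Given the gates, the time-$t$ map of the flow is injective. By Liouville's formula its Jacobian determinant is
\begin{equation}\label{eq:liouville}
\exp\Big(-\int_0^t\tr\nabla^2E(\theta(s))\,ds\Big).
\end{equation}

\begin{lemma}\label{lem:escape}
Suppose $\gamma_1=-\gamma<0$, and let $\delta>0$. W.h.p.\ there is a time $t_\delta\le\min(T,e^{(\gamma+\delta)L})$ at which $Q\ge e^{-(\gamma+\delta)L}$, and the orbit has length at most $\delta\sqrt L$ on $[0,t_\delta]$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:volume} there is $\rho\le\delta$ such that w.h.p., on $\cB(\rho)$,
\begin{equation}\label{eq:tiny}
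\|J\|\le e^{-0.8\gamma L},\qquad\|A_\ell\|\,\|B_\ell\|\le e^{-0.8\gamma L}\quad\text{for all }\ell.
\end{equation}
For small $\beta<\min(\gamma/10,\delta/5)$, put $\eta=e^{-(\gamma+5\beta)L}$ and $\bar t=e^{(\gamma+4\beta)L}$. W.h.p.\ $|Q(\theta_0)|\le e^{-(\gamma-\beta)L}$.

Run the flow until $Q\ge\eta$, or until time $\bar t$, or until it leaves $\cB(\rho)$. By Lemma~\ref{lem:length}(a,b), the length is at most
\[
C\log L+6C\beta\sqrt L+C\sqrt{\eta\bar t}.
\]
For small $\beta$ this is less than $\rho\sqrt L$, so the orbit does not leave the ball. Let $\Omega$ be the event that the preceding bounds hold and $Q<\eta$ on $[0,\bar t]$. It remains to show that $\PP(\Omega)\to0$.

Since $J$ is affine in each coordinate of $\theta$, \eqref{eq:tiny} gives
\[
\tr\nabla^2E=\sum_i|\cA(\partial_iJ)|^2\le CLe^{-1.6\gamma L}.
\]
On $\Omega$, the determinant \eqref{eq:liouville} is therefore $1-o(1)$ for $t\le\bar t$. Also
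\[
\frac d{dt}|\theta|^2=2L\langle R,J\rangle=2L\big(Q-\tfrac12|\cA(J)|^2\big)\le2L\eta,
\]
so $|\theta(t)|^2\le|\theta_0|^2+o(1)$. The Gaussian density at $\theta_0$ is thus at most $1+o(1)$ times the density at $\theta(t)$. Changing variables conditionally on the gates, we find
\begin{equation}\label{eq:domination}
\PP\big(\Omega\cap\{\theta(t)\in\mathcal S\}\big)\le2\,\PP(\theta_0\in\mathcal S)\qquad(t\le\bar t)
\end{equation}
for every Borel set $\mathcal S$, which may depend on the gates.

Take $\mathcal S=\{\|R_0B_L^\top\|_F\le e^{-(\gamma+\beta)L}\}$. For a fixed $v\ne0$ we have $L^{-1}\log|B_Lv|\to-\gamma$ in probability at initialization. Applying this to a nonzero row of $R_0$ shows that $\PP(\theta_0\in\mathcal S)\to0$.

Outside $\mathcal S$, \eqref{eq:tiny} gives
\[
|\dot\theta|\ge\|RB_L^\top\|_F\ge e^{-(\gamma+\beta)L}-Ce^{-1.6\gamma L}\ge\tfrac12e^{-(\gamma+\beta)L}.
\]
If the orbit spent half of $[0,\bar t]$ outside $\mathcal S$, then $Q$ would increase by at least $\frac18e^{-(\gamma-2\beta)L}$. This is impossible on $\Omega$. Integrating \eqref{eq:domination} over $t$ now gives $\PP(\Omega)\le4\,\PP(\theta_0\in\mathcal S)\to0$.
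\end{proof}

\section{Proof of Theorem~\ref{th:rankone}}\label{app:rankone}

\subsection{Strict saddles}

Let $n_\theta=n^2L$ be the number of parameters.

\begin{lemma}\label{lem:saddle}
Suppose that $\nabla^2E(z)$ has an eigenvalue at most $-\mu<0$, and that $\|\nabla^2E-\nabla^2E(z)\|\le\mu/(8n_\theta)$ on the ball of radius $\varrho$ about $z$. The points whose orbit stays in this ball for a time $s$ form a set of Lebesgue measure at most $(2\varrho)^{n_\theta}e^{-\mu s/4}$.
\end{lemma}

\begin{proof}
Let $H=-\nabla^2E(z)$. Some interval $(b',b)\subset[\mu/2,\mu]$ of length $\mu/(2n_\theta)$ contains no eigenvalue of $H$. Split vectors as $w=w_++w_-$, according to the eigenvalues at least $b$ and at most $b'$.

The difference $w$ of two orbits in the ball satisfies $\dot w=(H+\Xi(t))w$ with $\|\Xi\|\le\mu/(8n_\theta)$. When $|w_+|=|w_-|\ne0$,
\[
\tfrac12\tfrac d{dt}\big(|w_+|^2-|w_-|^2\big)\ge(b-b'-2\|\Xi\|)\,|w_+|^2>0.
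\]
So the cone $|w_+|\ge|w_-|$ is invariant. Inside it, $|w_+|$ grows at a rate of at least $b-\sqrt2\,\|\Xi\|\ge\mu/4$.

Each line parallel to a top eigenvector of $H$ therefore meets the set in a subset of diameter at most $2\varrho e^{-\mu s/4}$. Apply Fubini's theorem.
\end{proof}

\subsection{The trajectory}

Let $\beta>0$ be small, and put $\Lambda=e^{\beta L}$ and $t_*=e^{(\Delta-\eps)L}$. The constants $c,C,K,\kappa$ below depend neither on $\beta$ nor on $\sigma\in(\sigma_c/2,\sigma_c)$. We choose $\beta$ first and $\sigma_-$ afterwards.

\textbf{Step 1: the first descent.}
At $\sigma_c$ we have $\Gamma_1=0$ and $\Gamma_2=-\Delta$. Write $\theta_0=(\sigma/\sigma_c)\theta_c$ and apply Theorem~\ref{th:volume} to $\theta_c$. This gives $\rho\in(0,1)$ such that, for all $\sigma$ close to $\sigma_c$, w.h.p.
\begin{equation}\label{eq:critical}
\|M_{a:b}\|\le\Lambda,\qquad\|\wedge^2M_{a:b}\|\le\Lambda e^{-\Delta(b-a+1)}\qquad\text{on }\cB(2\rho).
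\end{equation}
On this ball the $j$th derivative of $J$ has norm at most $CL^j\Lambda^{j+1}$. Hence $\|\nabla^2E\|,\|\nabla^3E\|\le\Lambda^6$ there. Along the orbit the loss is at most $\loss(0)+1$, so coercivity gives $\|J\|\le K$ while the orbit is in the ball.

Apply Lemma~\ref{lem:escape} with $\delta=|\gamma_1|$, and then Lemma~\ref{lem:length}(a). The orbit has length at most $C|\gamma_1|\sqrt L+C\log L$ on $[0,T]$, and $T\le e^{3|\gamma_1|L}$. For $\sigma$ close to $\sigma_c$, the length is less than $\rho\sqrt L/2$ and $T\le\Lambda$.

\textbf{Step 2: confinement.}
After $T$ we have $s_1(J)\ge c$. While the orbit is in $\cB(2\rho)$, it follows that
\[
s_2(J)\le\zeta:=C\Lambda e^{-\Delta L}.
\]
The best rank-one approximation $\hat J$ of $J$ lies in a fixed compact subset of $\cM$. On this subset $g$ is comparable to the norm of the gradient of $\loss|_{\cM}$.

Near a critical point, an analytic function $f$ with critical value $f_*$ satisfies $|\nabla f|\ge c|f-f_*|^{1-\kappa}$ for some $\kappa\in(0,\frac12]$ \citep{loj}. By compactness, $g(\hat J)\ge c\,h(\hat J)^{1-\kappa}$ with a single $\kappa$. Both $g$ and $h$ are Lipschitz on bounded sets. So \eqref{eq:outer} gives, for large $L$,
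\[
|\dot\theta|\ge h^{1-\kappa}/\log^2L\qquad\text{whenever }h\ge C\zeta.
\]
Integrate as in Lemma~\ref{lem:length}, using part (b) of that lemma where $h\le C\zeta$. Within $[T,t_*]$, the part of the orbit with $h\le\eta$ has length at most
\begin{equation}\label{eq:slow}
C\eta^\kappa\log^2L+C\sqrt{\zeta t_*}\le C\eta^\kappa\log^2L+\Lambda^{-9},
\end{equation}
provided $\beta<\eps/20$. Taking $\eta$ constant shows that the orbit stays in $\cB(\rho)$ until $t_*$.

\textbf{Step 3: a long stay in a small ball.}
Put
\[
\eta=\Lambda^{-9/\kappa},\qquad\varrho=\Lambda^{-8},\qquad t_j=\Lambda^{11j/\kappa}\quad(1\le j\le2|\cV|+2).
\]
Choose $\beta$ so small that all $t_j\le\frac12e^{\eps L}$ for large $L$.

The times with $h\le\eta$ form at most $|\cV|$ intervals, because the loss is monotone. By Lemma~\ref{lem:length}(a), the other times in $[T,t_*]$ have total duration at most $\Lambda^{10/\kappa}$. Among the $2|\cV|+1$ intervals $(t_j,t_{j+1})$, one contains no endpoint of the set $\{h\le\eta\}$. It is too long to lie outside this set, so it lies inside. By \eqref{eq:slow}, the orbit has length at most $\varrho/2$ on this interval.

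\textbf{Step 4: the ball has no significant negative curvature.}
Condition on the gates, and cover $\{|\theta|\le L\}$ by at most $(5L/\varrho)^{n_\theta}$ balls of radius $\varrho/2$. Call the concentric ball of radius $\varrho$ \emph{unstable} if it satisfies the hypotheses of Lemma~\ref{lem:saddle} with $\mu=\Lambda^{-1}$. Let $\mathcal U_j$ be the set of points whose orbit stays in one unstable ball for a time $t_{j+1}-t_j$. By the lemma,
\[
\operatorname{Leb}(\mathcal U_j)\le(10L)^{n_\theta}\exp(-\Lambda^9t_j).
\]
Along our orbits $\tr\nabla^2E\le\Lambda^7$, and the initial density is at most $C^{n_\theta}$. By \eqref{eq:liouville}, the probability that such an orbit has $\theta(t_j)\in\mathcal U_j$ is at most
\[
(CL)^{n_\theta}\exp(\Lambda^7t_j-\Lambda^9t_j)\to0.
\]
The number of indices $j$ is bounded. So w.h.p.\ the piece of orbit from Step 3 lies in one of the balls of radius $\varrho$, and this ball is not unstable.

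The ball is contained in $\cB(2\rho)$, so the Hessian differs from its value at the center by at most $\Lambda^6\varrho\le\mu/(8n_\theta)$. It is therefore the eigenvalue hypothesis that fails, and $\nabla^2E\succeq-2\Lambda^{-1}I$ on the ball.

\textbf{Step 5: identifying the matrix.}
At some time in the interval of Step 3 we have $|\dot\theta|\le\varrho$. At that time $g(J)=o(1)$, by \eqref{eq:outer}. Let $\|X\|,\|Y\|\le1$, and replace $W_L$ by $(I+sX)W_L$ and $W_1$ by $W_1(I+sY)$. This is a straight line in parameter space, with speed at most $2\log L$. Step 4 gives
\[
\frac{d^2}{ds^2}\Big|_{s=0}\loss\big((I+sX)J(I+sY)\big)\ge-o(1).
\]
At a rank-one matrix, these curves stay in $\cM$ and realize every tangent direction. Any limit of such matrices $J$ as $L\to\infty$ is therefore a critical point of $\loss|_{\cM}$ with positive semidefinite Hessian. By compactness and the assumption on the loss, $J=J_\star+o(1)$.

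At all later times up to $t_*$, the loss is at most $\loss(J_\star)+o(1)$. Since $J_\star$ is the unique minimizer on $\cM$, this keeps $\hat J=J_\star+o(1)$. The Hessian at $J_\star$ is positive definite, so
\[
g(\hat J)^2\ge c\big(\loss(\hat J)-\loss(J_\star)\big)\ge c'\|\hat J-J_\star\|^2.
\]
Put $x=\loss(J)-\loss(J_\star)$. By \eqref{eq:outer}, $\dot x\le-x/\log^4L$ as long as $x\ge C\zeta$. After a further time $L^2$ we have $x\le C\zeta$, and this persists by monotonicity. Then $\|J-J_\star\|\le C\sqrt\zeta$, which proves (i).

\textbf{Step 6: intermediate Jacobians.}
Let $T\le t\le t_*$. From $s_1(J)\ge c$ and \eqref{eq:critical},
\[
c\Lambda^{-2}\le s_1(M_{a:b})\le\Lambda,\qquad s_2(M_{a:b})\le C\Lambda^3e^{-\Delta(b-a+1)}.
\]
This proves (ii). Next,
\[
v_1(J)=M_{1:\ell}^\top\,M_{\ell+1:L}^\top\,u_1(J)/s_1(J).
\]
The component of this vector orthogonal to $v_1(M_{1:\ell})$ has norm at most $C\Lambda\,s_2(M_{1:\ell})\le C\Lambda^4e^{-\Delta\ell}$. The transposed argument treats $u_1(J)$. This proves (iii). \qed

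\section{Proofs of the applications}\label{app:applications}

\subsection{Proof of Corollary~\ref{cor:examples}}

Landscape statements of this kind are known \citep{bh,gjz}. We verify the exact form we need. In both cases $1$-coercivity and $\cA^*y\ne0$ are immediate.

A matrix $J=suv^\top$, with $s>0$ and unit vectors $u,v$, is critical on $\cM$ when $Rv=0$ and $R^\top u=0$. For $a\perp u$ and $b\perp v$, the Hessian in the tangent direction $X=xuv^\top+s(av^\top+ub^\top)$ is then
\begin{equation}\label{eq:hessian}
|\cA(X)|^2-2s\,a^\top Rb.
\end{equation}

\emph{Regression.} The substitution $J\mapsto J\Sigma^{1/2}$ preserves $\cM$ and turns the loss into $\frac12\|J-M\|_F^2$ plus a constant, with $M=YX^\top\Sigma^{-1/2}$. The critical points are the singular components of $M$. The form \eqref{eq:hessian} is nonnegative exactly when $s\ge\|M-J\|$. This selects the top component, where the form is positive definite.

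\emph{Sensing.} Let $J$ be critical with \eqref{eq:hessian} nonnegative, and suppose $\delta=\|M-J\|_F>0$. Write $M$ in blocks, in orthonormal bases starting with $u$ and $v$. By polarization,
\[
|\langle\cA(X),\cA(Y)\rangle-\langle X,Y\rangle|\le\tfrac14\|X\|_F\|Y\|_F
\]
for $X,Y$ of rank at most two. Apply this to $M-J$ and its tangential part, to which $R$ is orthogonal. We get
\[
(M_{11}-s)^2+|M_{12}|^2+|M_{21}|^2\le\delta^2/16,\qquad0.9\,\delta\le\|M_{22}\|_F\le\delta.
\]
Nonnegativity of \eqref{eq:hessian} gives $\|R\|\le\frac54s$. Since $M_{22}$ has rank at most one,
\[
\tfrac34\delta^2\le\langle R,M-J\rangle=\langle R_{22},M_{22}\rangle\le\tfrac54s\delta.
\]
So $s\ge0.6\,\delta$ and $M_{11}\ge0.35\,\delta$. But $M$ has rank one, so $|M_{11}|\,\|M_{22}\|_F=|M_{12}|\,|M_{21}|\le\delta^2/32$. This is a contradiction.

Hence $J=M$. There $R=0$, and \eqref{eq:hessian} is positive definite. \qed

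\subsection{Proof of Theorem~\ref{th:he}}

\textbf{The top exponent.}
The gate rank $N$ satisfies $\sigma^2\EE N\le e^{1/n}$ and $\EE\frac1{N+1}\le\frac1{np}$. We use \eqref{eq:gamma} and the bounds $\log x-\frac1x<\psi(x)<\log x-\frac1{2x}$. The upper bound and Jensen's inequality give $\gamma_1<0$. For the lower bound, note that
\[
\log(\sigma^2N)\ge1-\frac{np}{N+1}-\frac1N,\qquad\frac1N\le\frac2{N+1}.
\]
These give $|\gamma_1|\le3/(np)$.

\textbf{An explicit radius.}
By Cauchy--Binet, each $k\times k$ minor of $J$ is homogeneous of degree $kL$ in $\theta$ and affine in each coordinate. Distinct squarefree monomials are orthogonal under the Gaussian law. In Hilbert--Schmidt norms at $\theta_0$, this gives
\[
\EE\|\nabla^j(\wedge^kJ)\|_F^2\le(kL/\sigma^2)^j\,\EE\|\wedge^kJ\|_F^2.
\]
Summing the Taylor series,
\[
\EE\sup_{\cB(\rho)}\|\wedge^kJ\|_F\le e^{\rho\sqrt k\,L/\sigma}\big(\EE\|\wedge^kJ\|_F^2\big)^{1/2}.
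\]
Each gated layer multiplies the second moment by
\[
\sigma^{2k}\,\EE[N(N-1)\cdots(N-k+1)]\le e^{1/n}\prod_{i<k}\Big(1-\frac in\Big)\le e^{-(k(k-1)-2)/(2n)}.
\]
Take $\rho=(k/n)^{3/2}/(20\sqrt p)$, so that $\rho\sqrt k/\sigma=k^2/(20n)$. For $k\ge4$, Markov's inequality gives w.h.p.
\begin{equation}\label{eq:explicit}
\|\wedge^kJ\|\le e^{-k^2L/(10n)}\qquad\text{on }\cB(\rho).
\end{equation}
This implies the claimed bound on $s_k(J)$ in the ball. With coercivity, it also bounds $\|J\|$ along the orbit in the ball. Since $\EE\|W_\ell\|^2\le5n\sigma^2$, we also have $\omega\le3/\sqrt p$ on the ball w.h.p.

\textbf{The orbit stays in the ball.}
Apply Lemma~\ref{lem:escape} with $\delta\le\min(|\gamma_1|,\rho/4)$. On $[t_\delta,T]$ we have $h=Q\ge e^{-6L/(np)}$. Weyl's product inequality and \eqref{eq:explicit} give
\[
|\lambda_k|\le\|\wedge^k(J^\top R)\|^{1/k}\le Ce^{-kL/(10n)}=o(h)
\]
once $C_0>60$. If $\nu\ge h/2$, the first $k$ eigenvalues therefore have moduli summing to at least $h/3$. In that case \eqref{eq:bulk} gives $|\dot\theta|\ge\sqrt{pL/k}\,h/9$. Otherwise Lemma~\ref{lem:loj} and \eqref{eq:outer} give $|\dot\theta|\ge c\,h^{1-\kappa}/\log L$.

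Integrating $dh/|\dot\theta|$, the length on $[t_\delta,T]$ is at most
\[
\frac{54\sqrt k}{np^{3/2}}\sqrt L+C\log L.
\]
This is less than $\rho\sqrt L/4$ when $k\ge5000\sqrt n/p$, so we may take $C_0=5000$. By Lemma~\ref{lem:length}(c), a further time $e^{cL}$ adds at most $\rho\sqrt L/4$ if $c$ is small. The orbit thus stays in $\cB(\rho)$ until $T+e^{cL}$.

\textbf{The time of descent.}
Lemmas~\ref{lem:escape} and~\ref{lem:length}(a) give $T\le e^{(|\gamma_1|+2\delta)L}$ w.h.p., for every small $\delta$. Conversely, Theorem~\ref{th:volume} provides a ball $\cB(\rho')$ on which w.h.p.\ $\|J\|=o(1)$ and $|\nabla E|\le e^{-(|\gamma_1|-\delta)L}$. The orbit must leave this ball before $T$, so $T\ge e^{(|\gamma_1|-\delta)L}$. \qed

\end{document}
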